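# On the Generalization of Representations Across Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is most useful in reinforcement learning when data gathered under one behaviour can predict the value of another. For Monte Carlo evaluation of a single policy, the amount of data needed is controlled by the effective dimension of the representation. Well-known lower bounds suggest that nothing similar holds across policies: offline learning can need exponentially many samples even when every policy's value function is linear and the effective dimension is minimal. We show that this obstruction is absent from data logged by an agent. Given the shuffled transitions of any collection of episodes, produced by an unknown and possibly adaptive behaviour, a polynomial-time algorithm evaluates any policy and finds a near-optimal one. Its error is governed by the approximation error and the effective dimension, and only the features of the comparator policy need to be covered. No density-ratio bound or Bellman completeness is assumed. We give versions for discounted problems and for learned representations, and show that the dependence on the effective dimension is optimal.

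## 1 INTRODUCTION

Most reinforcement learning (RL) agents improve by predicting the return of policies they have never run. They make these predictions from stored experience, using a representation $\phi$ that maps each state and action to a vector in $\mathbb R^k$. One ideal for representation learning, pursued for instance by Bellemare et al. (2019), is a $\phi$ that can express the value function of every policy. This paper asks whether such a representation also *generalizes* from the behaviour that produced the data to other policies.

Le Lan et al. (2022) studied generalization for one policy. They bounded the excess risk of Monte Carlo regression in terms of the approximation error and the *effective dimension* of the representation. They pointed to bootstrapping, and to transfer between policies with a learned representation, as the next steps.

The existing evidence on these questions is largely negative. Wang et al. (2021) constructed problems of horizon $H$ in which all action-value functions are linear and the effective dimension equals $k$, yet evaluating a policy takes $\Omega((k/2)^H)$ transitions. Related lower bounds are due to Amortila et al. (2020), Zanette (2021) and Foster et al. (2022). Guarantees based on feature coverage have therefore needed more structure. One option is a linear transition model or Bellman completeness (Duan et al., 2020; Jin et al., 2021). Another is stability of the least-squares iteration for the target policy (Wang et al., 2021; Perdomo et al., 2023).

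The closest positive result is by Tkachuk et al. (2024). They learn a good policy under all-policy realizability from complete trajectories of a fixed behaviour policy. Their method is not known to be computationally efficient, and it requires *concentrability*: the occupancy of every policy must have bounded density relative to the data. That condition rules out generalization to regions that the data never reaches.

Our main result is that the effective dimension suffices whenever the data conserves flow, meaning that the states which transitions enter are also the states which transitions leave (Section 3). Every log of complete episodes has this property, while the instance of Wang et al. does not. The algorithm is a single backward pass of least squares with a modified backup. It needs neither the behaviour policy nor the links between consecutive transitions. To our knowledge, it is the first polynomial guarantee for offline RL from all-policy realizability and feature coverage of logged data alone. In Section 4 we treat discounted problems and representations that must be selected from a class.

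The proof combines two steps. We first solve a convex problem for an *anchor*, a policy along which regression errors do not grow. We then shrink every estimated advantage over the anchor towards zero. After shrinking, the quantity being estimated is exactly the value function of some policy, and so is realizable.

Both steps have precedents. Kolter (2011) stabilizes temporal-difference learning through a matrix inequality, by reweighting the data rather than choosing a policy. Weisz et al. (2023) showed that states where the action hardly matters can be skipped under all-policy realizability. Caution relative to a baseline appears in Laroche et al. (2019) and Cheng et al. (2022).

## 2 BACKGROUND

We work with an episodic Markov decision process with horizon $H$, $A\ge2$ actions and rewards in $[0,1]$. Its states are divided into layers $\mathcal S_1,\dots,\mathcal S_H$, which are finite but arbitrarily large. Policies are Markov and may be randomized. Their value functions are $V_h^\pi$ and $Q_h^\pi$, and $\mathbb E^\pi$ denotes expectation along $\pi$ from a designated state $s_1\in\mathcal S_1$. We write
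$$f(s,\pi)=\sum_a\pi(a\mid s)f(s,a),\qquad (TV)(s,a)=\mathbb E[r+V(s')\mid s,a].$$
The map $\operatorname{clip}$ projects onto $[0,H]$, and $\|x\|_M^2=x^\top Mx$. The letters $C$ and $c$ denote universal positive constants.

**Assumption 1 (All-policy realizability).** The features satisfy $\|\phi(s,a)\|_2\le1$. For known $B\ge1$ and $\varepsilon\in[0,1]$, every policy $\pi$ and layer $h$ admit a $\theta$ with
$$\|\theta\|_2\le B,\qquad \|Q^\pi_h-\phi^\top\theta\|_\infty\le\varepsilon .$$

### 2.1 Logged Data

For each layer the learner holds a set $\mathcal D_h$ of $n\ge2$ transitions $(s_i,a_i,r_i,s_i')$. We assume only that the data is unconfounded. That is, for each $h$ there is a filtration $(\mathcal F_i)$ such that $(s_i,a_i)$ is $\mathcal F_{i-1}$-measurable, while $(r_i,s'_i)$ is $\mathcal F_i$-measurable and follows the law of the MDP given $\mathcal F_{i-1}$. This covers independent samples as well as the replay buffer of any learning algorithm. Put $\phi_i=\phi(s_i,a_i)$ and
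$$\Lambda_h=B^{-2}I+\sum_{i\in\mathcal D_h}\phi_i\phi_i^\top .$$

**Definition 1 (Balance).** The data is *$\rho$-balanced* if, for each $h\ge2$, there are distributions $p_i$ over actions such that
$$\sum_{i\in\mathcal D_{h-1}}\mathbb E_{a\sim p_i}\big[\phi(s_i',a)\phi(s_i',a)^\top\big]\preceq\rho\,\Lambda_h. \tag{1}$$
It is *balanced* if this holds with $\rho=1+1/H$.

Any $n$ complete episodes are $1$-balanced: let $p_i$ be the point mass on the action that was taken next. The learner does not need to know the $p_i$.

### 2.2 The Effective Dimension

For a distribution $\mu$ over state-action pairs with invertible $\Sigma=\mathbb E_\mu[\phi\phi^\top]$, let
$$d_{\rm eff}(\phi;\mu)=\max_{s,a}\|\phi(s,a)\|^2_{\Sigma^{-1}}=\max_{\theta\ne0}\frac{\|\phi^\top\theta\|_\infty^2}{\|\phi^\top\theta\|_{\mu}^2},$$
where $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. For uniform $\mu$ this is the quantity of Le Lan et al. (2022), applied to state-action features. We use two empirical versions.

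**Definition 2.** The effective dimension of the data, and its effective dimension along a policy $\pi$, are
$$\hat d=n\max_{h,\;s\in\mathcal S_h,\;a}\|\phi(s,a)\|^2_{\Lambda_h^{-1}},\qquad 
\hat d_\pi=\frac nH\sum_{h=1}^H\mathbb E^\pi\min\big\{1,\|\phi(s_h,a_h)\|^2_{\Lambda_h^{-1}}\big\}.$$

Both can be of order $k$ when $\pi$ visits only states that never occur in the data.

## 3 CHARACTERIZING GENERALIZATION ACROSS POLICIES

We first describe the algorithm, *anchored value iteration*. Let $\iota=\log(nkHAB/\delta)$ and set
$$\zeta=CkH\sqrt\iota,\qquad \beta=3H(\zeta+1+2\varepsilon\sqrt n).$$
Start from $\hat V_{H+1}=0$. For $h=H,\dots,1$, do the following.

1. **Anchor.** Using the procedure of Lemma 1, compute a policy $b$ on $\mathcal S_h$ for which $p_i=b(\cdot\mid s'_i)$ satisfies (1) with $\rho=1+2/H$. For $h=1$ the sum in (1) is empty.
2. **Regress.** Set $w_h=\Lambda_h^{-1}\sum_{i\in\mathcal D_h}\phi_i\big(r_i+\hat V_{h+1}(s_i')\big)$.
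3. **Shrink.** With $\Delta=\phi(s,a)-\phi(s,b)$, set
$$\Gamma_h(s,a)=\beta\|\Delta\|_{\Lambda_h^{-1}}+2\varepsilon,\qquad 
\hat U_h(s,a)=\operatorname{sign}(\Delta^\top w_h)\big(|\Delta^\top w_h|-\Gamma_h(s,a)\big)_+ .$$
4. **Back up.** Set $\hat V_h(s)=\operatorname{clip}\big(\phi(s,b)^\top w_h+g_h(s)\big)$. For control, $g_h(s)=\max\{0,\max_a\hat U_h(s,a)\}$. For evaluating a policy $\pi$, $g_h(s)=\hat U_h(s,\pi)$.

For control, the output $\hat\pi$ plays a maximizer of $\hat U_h(s,\cdot)$ where $g_h(s)>0$, and follows $b$ elsewhere.

**Theorem 1 (Generalization across policies).** *Let Assumption 1 hold and fix $\delta\in(0,1)$. Define*
$$\mathcal E(\pi)=C H^2\sqrt{1+\min\{\hat d,\;kH\hat d_\pi\}}\,\Big(\varepsilon+kH\sqrt{\iota/n}\Big).$$
*Outside an event of probability at most $\delta$, the following hold whenever the data is balanced.*

*(a) The control output satisfies $V_1^\pi(s_1)-V_1^{\hat\pi}(s_1)\le\mathcal E(\pi)$ for all policies $\pi$ simultaneously.*

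*(b) For a policy $\pi$ fixed in advance, the evaluation output satisfies $|\hat V_1(s_1)-V_1^\pi(s_1)|\le\mathcal E(\pi)$.*

*On balanced data, the algorithm uses $\operatorname{poly}(n,k,A,H,B)$ arithmetic operations and $k\times k$ eigendecompositions.*

*Proof.* See Appendix A. ∎

The bound has an approximation term and an estimation term, both scaled by the square root of an effective dimension. The number of states does not appear. Part (a) competes with every policy whose features are covered, even if the optimal policy's are not.

The theorem also applies to transitions that never belonged to episodes. Say that $\mu_1,\dots,\mu_H$ *conserve flow* if the law of $s'$ under $(s,a)\sim\mu_h$ is the state marginal of $\mu_{h+1}$. The occupancies of any behaviour conserve flow, including mixtures and history-dependent behaviours.

**Corollary 1.** *Let Assumption 1 hold. Suppose each $\mathcal D_h$ is i.i.d. from $\mu_h$, the $\mu_h$ conserve flow, and $D=\max_h d_{\rm eff}(\phi;\mu_h)$. If $n\ge CH^2D\log(4kH/\delta)$, then with probability at least $1-2\delta$,*
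$$V_1^*(s_1)-V_1^{\hat\pi}(s_1)\le CH^2\sqrt D\,\Big(\varepsilon+kH\sqrt{\iota/n}\Big).$$

When $\varepsilon=0$, accuracy $\alpha$ therefore takes $\tilde O(Dk^2H^6/\alpha^2)$ transitions per layer.

Concentrability is covered as a special case. Suppose the data consists of i.i.d. episodes, and the occupancy of the single policy $\pi$ is at most $K$ times that of the data. Then $\mathbb E\,\hat d_\pi\le2Kk$ (Appendix A). Theorem 1 thus gives a polynomial-time algorithm in the setting of Tkachuk et al. (2024), with coverage of one policy in place of all policies.

Neither the effective dimension nor the balance condition can be removed.

**Proposition 1.** *(a) For $D\ge2$ and $\alpha\le1/12$, there are problems with $H=1$, $k=2$, $\varepsilon=0$ and effective dimension $D$ on which finding an $\alpha$-optimal policy with probability $3/4$ requires $n\ge cD/\alpha^2$.*

*(b) For $\rho\in(1,2]$, there are problems with $k=1$, $\varepsilon=0$, effective dimension $\rho$ and $\rho$-balanced data on which evaluation with error below $1/2$ and probability $3/4$ requires $n\ge\rho^{H/2}/2$.*

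Part (b) adapts the constructions of Wang et al. (2021) and Amortila et al. (2020). It shows that the tolerance $1/H$ in Definition 1 is the largest possible, up to a logarithmic factor.

### 3.1 An Illustrative Example

Flow conservation does not rescue the usual algorithm. Let each layer have two states $x^+$ and $x^-$, and let every transition preserve the sign. Up to a common scaling, the features are
$$\phi(x^\pm,1)=(1,\pm1),\qquad\phi(x^\pm,2)=(1,\pm2).$$
The only reward is a fair coin flip at the last step, so every policy has value $1/2$. The data consists of episodes that always take action 1, half of them from each sign. The effective dimension is $5$.

Now run ordinary fitted evaluation for the policy that always takes action 2. At the last layer, the second weight has an error of order $n^{-1/2}$. Each backup doubles it, giving a final error of order $2^Hn^{-1/2}$. Anchored value iteration chooses an anchor close to action 1 and shrinks the spurious advantage to zero, so the error is not amplified.

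## 4 GENERALIZATION IN OTHER SETTINGS

### 4.1 Discounted Problems

Consider a stationary MDP with discount $\gamma\in[1/2,1)$, and put $H=1/(1-\gamma)$. Assumption 1 is now required only for stationary policies. There is one set of $n$ transitions, with matrix $\Lambda$ and effective dimension $\hat d$. We call it balanced if (1), with this set on both sides, holds for
$$\rho=\gamma^{-2}\big(1-\tfrac1{2H}\big).$$

A single trajectory of any behaviour is balanced once $n\ge H\hat d$. Independent samples from a stationary distribution or a discounted occupancy $\mu$ are balanced with probability $1-\delta$ once $n\ge CH^2d_{\rm eff}(\phi;\mu)\log(2k/\delta)$. This includes uniform sampling of states and actions on the tori studied by Le Lan et al. (2022).

**Theorem 2.** *Under Assumption 1, there is a polynomial-time algorithm with the following guarantee. Outside an event of probability at most $\delta$, whenever the data is balanced, its output satisfies*
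$$\|V^*-V^{\hat\pi}\|_\infty\le CH^2\sqrt{1+\hat d}\,\Big(\varepsilon+H\iota\sqrt{k(k+H)/n}\Big).$$

### 4.2 Learned Representations

We return to the episodic setting and drop linearity. For each layer, let $F_h$ be a class of at most $N$ functions bounded by $2H$ in absolute value. The effective dimension of these classes is the least $D\ge1$ such that
$$\|f-f'\|_\infty^2\le D\,\|f-f'\|_{\mu_h}^2\qquad\text{for all }h\text{ and }f,f'\in F_h .$$

**Theorem 3.** *Suppose every $Q_h^\pi$ is within $\varepsilon$ of $F_h$ in supremum norm. Let the sets $\mathcal D_h$ be mutually independent i.i.d. samples from distributions $\mu_h$ that conserve flow. There is an algorithm which, given $D$ and $\varepsilon$, achieves with probability at least $1-\delta$*
$$V_1^*(s_1)-V_1^{\hat\pi}(s_1)\le CH^2\sqrt D\,\Big(\varepsilon+H\sqrt{\log(4HN/\delta)/n}\Big).$$

To apply this, let $\Phi$ be a finite family of $k$-dimensional representations, an unknown one of which satisfies Assumption 1. For each $\phi\in\Phi$, take a $1/n$-net in supremum norm of the linear functions bounded by $2H$. The union of these nets has approximation error at most $\varepsilon+1/n$ and
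$$\log N\le\log|\Phi|+k\log(1+4Hn).$$
Moreover, $D$ is at most the largest effective dimension of the joint span of two candidates. Some joint condition is needed, since two candidates that agree on the data and differ elsewhere cannot be told apart. The algorithm of Theorem 3 enumerates the class, so this guarantee is statistical only.

## 5 CONCLUSION

We have shown that the effective dimension governs generalization from one behaviour to all policies, for evaluation and for control. A representation that expresses every value function can be used on any log of episodes that covers its features. Under this assumption, exponential lower bounds require data whose transitions lead where the data does not follow.

The powers of $k$ and $H$ in our bounds are probably not optimal. The approximation error is measured in supremum norm, and an average-case version would be closer to practice. We have not tested the method empirically. Since the anchor depends only on features and stored transitions, it could be computed from the last layer of a deep network.

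## A PROOFS FOR SECTION 3

We prove Theorem 1 first and then the two lemmas it uses. Because $\sum_i\phi_i\phi_i^\top\preceq\Lambda_h$, every $x\in\mathbb R^n$ satisfies
$$\Big\|\sum_{i\in\mathcal D_h}\phi_ix_i\Big\|_{\Lambda_h^{-1}}\le\|x\|_2. \tag{2}$$

**Proof of Theorem 1.** Lemma 1, with $\rho=1+1/H$ and $\eta=1/H$, provides the anchors and the running time.

*Step 1: concentration.* Put $R=44kHnAB^2$. Let $\mathcal V_h$ consist of the functions
$$s\mapsto\operatorname{clip}\big(\phi(s,b_G)^\top\theta+g(s)\big),\qquad b_G(a\mid s)\propto e^{-\phi(s,a)^\top G\phi(s,a)}.$$
Here $g$ is formed as in the algorithm from the anchor $b_G$, a weight $w$ and the threshold $\|M\Delta\|_2+2\varepsilon$. The vectors $\theta,w$ have Euclidean norm at most $R$, and the matrices $G,M$ have operator norm at most $R$. We include both the control and the evaluation form of $g$, and set $\mathcal V_{H+1}=\{0\}$. These classes do not depend on the data.

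The algorithm's own $b$ and $g_h$ have this form. Lemma 1 bounds $G$, and (2) gives $\|w_h\|_{\Lambda_h}\le2H\sqrt n$. If $\beta\ge2H\sqrt n$ then $\hat U_h=0$, so we may always take $M=\min\{\beta,2H\sqrt n\}\Lambda_h^{-1/2}$.

We have $\|b_G(\cdot\mid s)-b_{G'}(\cdot\mid s)\|_1\le2\|G-G'\|$, and shrinkage is $1$-Lipschitz in each argument. The functions in $\mathcal V_h$ are therefore $CR$-Lipschitz in their parameters. Hence $\mathcal V_h$ has a $1/n$-net in supremum norm of log-size at most $Ck^2\iota$. By Lemma 2 and a union bound, with probability at least $1-\delta$,
$$\Big\|\sum_{i\in\mathcal D_h}\phi_i\big(r_i+V(s_i')-(TV)(s_i,a_i)\big)\Big\|_{\Lambda_h^{-1}}\le\zeta\quad\text{for all }h\text{ and }V\in\mathcal V_{h+1}. \tag{3}$$
The rest of the proof is deterministic on this event.

*Step 2: the algorithm tracks a real policy.* We construct a policy $\tilde\pi$ backwards in $h$, with value functions $\tilde V_h$ and $\tilde Q_h$. Once $\tilde\pi$ is defined on the layers after $h$, the function $\tilde Q_h$ is determined, and Assumption 1 supplies a parameter $\theta_h$ for it. We claim that the construction can maintain
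$$e_h:=\|w_h-\theta_h\|_{\Lambda_h}\le\beta,\qquad\tilde V_h(s)=\tilde Q_h(s,b)+g_h(s). \tag{4}$$

Suppose (4) holds on the later layers. Let
$$V^\circ(s)=\operatorname{clip}\big(\phi(s,b)^\top\theta_{h+1}+g_{h+1}(s)\big),$$
with $V^\circ=0$ and $e_{H+1}=0$ when $h=H$. Then $V^\circ\in\mathcal V_{h+1}$ and $\|V^\circ-\tilde V_{h+1}\|_\infty\le\varepsilon$. Since $\tilde Q_h=T\tilde V_{h+1}$, we get $\|TV^\circ-\phi^\top\theta_h\|_\infty\le2\varepsilon$. Now decompose
$$\begin{aligned}\Lambda_h(w_h-\theta_h)={}&\sum_i\phi_i\big(r_i+V^\circ(s_i')-(TV^\circ)(s_i,a_i)\big)+\sum_i\phi_i\big((TV^\circ)(s_i,a_i)-\phi_i^\top\theta_h\big)\\&-B^{-2}\theta_h+\sum_i\phi_i(\hat V_{h+1}-V^\circ)(s_i').\end{aligned}$$
In the $\Lambda_h^{-1}$ norm, the first term is at most $\zeta$ by (3). The second is at most $2\varepsilon\sqrt n$ by (2), and the third is at most $1$.

In the last term, $\hat V_{h+1}$ and $V^\circ$ contain the same $g_{h+1}$, so only the error at the anchor remains. By Jensen's inequality and the anchor property,
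$$\sum_i(\hat V_{h+1}-V^\circ)(s_i')^2\le\sum_i\big(\phi(s_i',b)^\top(w_{h+1}-\theta_{h+1})\big)^2\le(1+2/H)\,e_{h+1}^2 .$$
Using (2) again,
$$e_h\le\sqrt{1+2/H}\;e_{h+1}+\zeta+1+2\varepsilon\sqrt n .$$
The same recursion holds on the later layers. As $(1+2/H)^{H/2}\le3$, unrolling it gives $e_h\le\beta$.

Let $U_h(s,a)=\tilde Q_h(s,a)-\tilde Q_h(s,b)$. By Cauchy–Schwarz, $|\Delta^\top w_h-U_h(s,a)|\le\Gamma_h(s,a)$. Therefore $\hat U_h(s,a)$ lies between $0$ and $U_h(s,a)$, and
$$\hat U_h=q\,U_h\ \text{ for some }q(s,a)\in[0,1],\qquad|U_h-\hat U_h|\le\min\{H,2\Gamma_h\}. \tag{5}$$

For evaluation, let $\tilde\pi$ draw $a$ from $\pi$, play it with probability $q(s,a)$, and otherwise follow $b$. For control, let $\tilde\pi$ follow $b$ where $g_h(s)=0$. Elsewhere, let it play $a=\hat\pi(s)$ with probability $q(s,a)$ and otherwise follow $b$. In both cases $\tilde V_h(s)=\tilde Q_h(s,b)+g_h(s)$, which completes the induction.

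*Step 3: comparing policies.* For any $\pi$, telescoping along its trajectories gives
$$V_1^\pi(s_1)-\tilde V_1(s_1)=\sum_h\mathbb E^\pi\big[U_h(s_h,a_h)-g_h(s_h)\big]. \tag{6}$$
Put $E=\sum_h\mathbb E^\pi\min\{H,2\Gamma_h(s_h,a_h)\}$.

For control, $g_h(s)\ge\hat U_h(s,a)$ for every $a$, so (6) is at most $E$ by (5). Also $\tilde Q_h(s,\hat\pi)\ge\tilde V_h(s)$ at every state, again by (5). Backward induction then gives $V_1^{\hat\pi}\ge\tilde V_1$.

For evaluation, (6) is at most $E$ in absolute value. In addition, (4) gives
$$|\hat V_1(s_1)-\tilde V_1(s_1)|\le\min\big\{H,\ \beta\|\phi(s_1,b)\|_{\Lambda_1^{-1}}+\varepsilon\big\}. \tag{7}$$

It remains to bound the widths. By Definition 2 and Lemma 1, for every $a$,
$$\|\phi(s,a)\|_{\Lambda_h^{-1}}+\|\phi(s,b)\|_{\Lambda_h^{-1}}\le\min\Big\{2\sqrt{\hat d/n},\ 5\sqrt{kH}\,\|\phi(s,a)\|_{\Lambda_h^{-1}}+n^{-1/2}\Big\}.$$
Since $\beta\ge H$, the truncation at $H$ lets us replace the last norm by its minimum with $1$. By Cauchy–Schwarz, both $E$ and (7) are at most
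$$C\beta H\sqrt{\big(1+\min\{\hat d,kH\hat d_\pi\}\big)/n}+4H\varepsilon .$$
Substituting the value of $\beta$ proves both claims. ∎

**Lemma 1 (Anchor).** *Suppose (1) holds for a matrix $\Lambda\succeq B^{-2}I$, at most $n$ next states, and some $\rho\le4$. Let $\eta\in(0,1]$. In at most $10kn^2B^4\eta^{-2}\log A$ rank-one updates, one can find a matrix $G$ with $\|G\|\le11knB^2\eta^{-1}\log A$ such that $b=b_G$ satisfies (1) with $\rho+\eta$ in place of $\rho$. Moreover, at every state,*
$$\|\phi(s,b)\|^2_{\Lambda^{-1}}\le\frac{11k}\eta\min_a\|\phi(s,a)\|^2_{\Lambda^{-1}}+\frac1n .$$

*Proof.* Write $u=\Lambda^{-1/2}\phi$, so that $\|u\|_2\le B$. For $W\succeq0$, let $b(a\mid s)\propto\exp(-\|u(s,a)\|_W^2)$. This is $b_G$ with $G=\Lambda^{-1/2}W\Lambda^{-1/2}$. Define
$$\Omega(W)=\sum_i\mathbb E_{a\sim b(\cdot\mid s_i')}\big[u(s_i',a)u(s_i',a)^\top\big],\qquad
\Psi(W)=\sum_i\log\sum_ae^{-\|u(s_i',a)\|_W^2}+\rho\operatorname{tr}W .$$
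The $i$-th logarithm is at least $-\mathbb E_{a\sim p_i}\|u(s'_i,a)\|_W^2$, so (1) implies $\Psi\ge0$.

Start from $W=\omega I$ with $\omega=n\log A$, where $\Psi\le5\omega k$. While $\Omega(W)$ has a unit eigenvector $v$ with eigenvalue above $\rho+\eta$, add $\tau vv^\top$ to $W$, with $\tau=\eta/(nB^4)$.

In this direction the derivative of $\Psi$ is $\rho-v^\top\Omega(W)v\le-\eta$. The second derivative is a sum of variances of $(v^\top u)^2$, hence at most $nB^4$. Each update therefore lowers $\Psi$ by at least $\tau\eta/2$. The procedure stops after adding total trace at most $10\omega k/\eta$, which gives the stated number of updates. At termination,
$$\Omega(W)\preceq(\rho+\eta)I,\qquad\omega I\preceq W\preceq(11\omega k/\eta)I .$$

Finally, a Gibbs distribution on $A$ actions satisfies $\mathbb E_b\|u\|_W^2\le\min_a\|u\|_W^2+\log A$. Dividing by $\omega$ and applying Jensen's inequality gives the last claim. ∎

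**Lemma 2.** *Let $\mathcal V$ be a fixed class of $[0,H]$-valued functions with a $1/n$-net of size $N$ in supremum norm. With probability at least $1-\delta$, every $V\in\mathcal V$ satisfies*
$$\Big\|\sum_i\phi_i\big(r_i+V(s_i')-(TV)(s_i,a_i)\big)\Big\|_{\Lambda^{-1}}\le H\sqrt{k\log(1+nB^2)+2\log(N/\delta)}+2 .$$

*Proof.* For fixed $V$, the noise terms are martingale differences that lie in an interval of length $H+1\le2H$. They are thus conditionally $H$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta'$, the squared norm above is then at most $H^2\big(\log\det(B^2\Lambda)+2\log(1/\delta')\big)$. Take a union bound over the net. By (2), passing from the net to $\mathcal V$ costs at most $2/\sqrt n$. ∎

**Proof of Corollary 1.** Take $p_i=\mu_h(\cdot\mid s_i')$ in (1). By flow conservation, its left side is a sum of $n$ i.i.d. matrices with mean $\Sigma_h=\mathbb E_{\mu_h}[\phi\phi^\top]$. The same is true of $\sum_{i\in\mathcal D_h}\phi_i\phi_i^\top$. After whitening by $\Sigma_h$, all summands are positive semidefinite with norm at most $D$.

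By the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1), a relative deviation $x\le1$ in a given direction has probability at most $ke^{-nx^2/(3D)}$. Take $x=1/(4H)$. Since $(1+x)/(1-x)\le1+1/H$, with probability at least $1-\delta$ the data is balanced and $\hat d\le2D$. Now apply Theorem 1. ∎

**The bound under concentrability.** Let $z=\|\phi\|_{\Lambda_h^{-1}}^2$ at a fresh draw from $\mu_h$. Then $z/(1+z)$ is the leverage of that draw among $n+1$ exchangeable points, whose leverages sum to at most $k$. Hence $\mathbb E\min\{1,z\}\le2k/(n+1)$. Changing measure to $\pi$ gives $\mathbb E\,\hat d_\pi\le2Kk$.

**Proof of Proposition 1.** (a) Use one state and two actions with one-hot features. The rewards are Bernoulli with means $1/2$ and $1/2\pm3\alpha$, and the second action is sampled with probability $1/D$. An $\alpha$-optimal policy reveals the sign. The two data laws have Kullback–Leibler divergence at most $Cn\alpha^2/D$, so Pinsker's inequality gives the claim.

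(b) Let all actions be identical. Layer $h$ has states $x_h,z_h,o_h$ with features $\rho^{-1/2},1,0$. Fix $q\in\{0,\rho^{-H/2}\}$.

- For $h<H$, state $x_h$ pays nothing and moves to $z_{h+1}$. State $x_H$ pays a Bernoulli$(q)$ reward.
- State $z_h$ pays $q\rho^{(H-h+1)/2}$ and moves to $o_{h+1}$.
- State $o_h$ pays nothing and moves to $o_{h+1}$.

Then $V(z_h)=\sqrt\rho\,V(x_h)$, so Assumption 1 holds with $B=1$ and $\varepsilon=0$. Data drawn only from the states $x_h$ is $\rho$-balanced and has effective dimension $\rho$. The value of $z_1$ is either $0$ or $1$, while the two data laws are within total variation $n\rho^{-H/2}$. Success with probability $3/4$ in both cases needs this distance to be at least $1/2$. ∎

## B PROOFS FOR SECTION 4

**Balance in the discounted setting.** Along one trajectory, all next states but the last appear in the data, so (1) holds with ratio $1+\hat d/n\le1+1/H$. This suffices because $\gamma^2(1+1/H)\le\gamma$.

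For a stationary distribution or a discounted occupancy, the law of $s'$ is at most $1/\gamma$ times the state marginal. The argument for Corollary 1, with $x=1/(8H)$, gives the ratio $\gamma^{-1}(1+1/(3H))$, which also suffices.

**Proof of Theorem 2.** Compute an anchor $b$ by Lemma 1 with $\eta=1/(4H)$, so that $\gamma^2(\rho+\eta)\le1-1/(4H)$. Set
$$J=\lceil H\log n\rceil,\quad\zeta=CH\iota\sqrt{k(k+H)},\quad\beta=9H(\zeta+1+2\varepsilon\sqrt n),\quad\Gamma=\beta\sqrt{\hat d/n}+\varepsilon .$$
Start from $L_0=0$. For $j=0,\dots,J$, consider the map
$$\mathcal T_j(w)=\Lambda^{-1}\sum_i\phi_i\Big(r_i+\gamma\operatorname{clip}\big(\max\{\phi(s_i',b)^\top w,\ L_j(s_i')\}\big)\Big).$$
By (2) and the anchor property, $\mathcal T_j$ is a contraction in the $\Lambda$ norm with factor at most $1-1/(8H)$. This is the optimal-stopping argument of Tsitsiklis and Van Roy (1999). Iterate it from $0$ to obtain $w_j$ within distance $1$ of its fixed point, which takes $O(H\log(Hn))$ steps. Then set
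$$L_{j+1}(s)=\max\Big\{L_j(s),\ \max_a\phi(s,a)^\top w_j-\Gamma\Big\}.$$
The output $\hat\pi$ is greedy for $\phi^\top w_J$.

The functions $\gamma\operatorname{clip}(\max\{\phi(\cdot,b_G)^\top\theta,L_j\})$ are parametrized by $G$, at most $J+1$ vectors, and $\min\{\Gamma,R\}$. All parameters have norm at most $R$. As in Step 1 of Appendix A, this class has a $1/n$-net of log-size $C(k^2+kJ)\iota$, so Lemma 2 gives (3) for it with the present $\zeta$.

Let $\tilde Q_j$ be the unique solution of
$$\tilde Q_j=T(\gamma\tilde V_j),\qquad\tilde V_j=\max\{\tilde Q_j(\cdot,b),L_j\}.$$
We show by induction that $L_j\le\max_a\tilde Q_j$. This holds for $j=0$ because rewards are nonnegative.

Assume it for $j$. Then $\tilde V_j(s)$ lies between $\tilde Q_j(s,b)$ and $\max_a\tilde Q_j(s,a)$, so it equals $\tilde Q_j(s,\pi_j)$ for a stationary policy $\pi_j$. Hence $\tilde Q_j=Q^{\pi_j}$, and Assumption 1 supplies a parameter $\theta_j$. The first three terms of the decomposition in Step 2 give
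$$\|\mathcal T_j(\theta_j)-\theta_j\|_\Lambda\le\zeta+1+2\varepsilon\sqrt n .$$
By contraction, $\|w_j-\theta_j\|_\Lambda\le\beta$, and so $\|\phi^\top w_j-\tilde Q_j\|_\infty\le\Gamma$. It follows that $L_{j+1}\le\max_a\tilde Q_j$. Since $L_{j+1}\ge L_j$, monotonicity gives $\tilde Q_{j+1}\ge\tilde Q_j$, which completes the induction.

We also have $\tilde V_{j+1}\ge L_{j+1}\ge\max_a\tilde Q_j-2\Gamma$. Thus
$$\|V^*-\tilde V_{j+1}\|_\infty\le\gamma\|V^*-\tilde V_j\|_\infty+2\Gamma,$$
and therefore $\|V^*-\tilde V_J\|_\infty\le H/n+2H\Gamma$. Finally, $\tilde Q_J(s,\hat\pi)\ge\tilde V_J(s)-2\Gamma$ at every state, so $V^{\hat\pi}\ge\tilde V_J-2H\Gamma$. Substituting $\Gamma$ proves the theorem. ∎

**Proof of Theorem 3.** Put $\ell=\log(4HN/\delta)$ and $\Gamma=C\sqrt D\big(H\varepsilon+H^2\sqrt{\ell/n}\big)$. Start from $\hat V_{H+1}=0$ and work backwards.

At layer $h$, form the labels $y_i=r_i+\hat V_{h+1}(s_i')$. Let $\hat f_h$ be the least-squares fit in $F_h$, and let $(v_h,b)$ be the output of Lemma 3 below. Set
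$$L_h=\max_a\hat f_h(\cdot,a)-\Gamma,\qquad\hat V_h=\operatorname{clip}(\max\{v_h,L_h\}).$$
The output $\hat\pi$ is greedy for $\hat f_h$.

We again build a policy backwards, this time with $\tilde V_h=\max\{\tilde Q_h(\cdot,b),L_h\}$. Condition on the data of the later layers, and suppose the construction has succeeded there. Choose $f_h\in F_h$ within $\varepsilon$ of $\tilde Q_h$. Let $m_h=T\hat V_{h+1}$, and put
$$x_h=\|m_h-f_h\|_{\mu_h},\qquad e_h=\|v_h-f_h(\cdot,b)\|_{\mu_h},\qquad e_{H+1}=0 .$$
Pointwise, $|\hat V_{h+1}-\tilde V_{h+1}|\le|v_{h+1}-f_{h+1}(\cdot,b)|+\varepsilon$. Jensen's inequality and flow conservation then give $x_h\le e_{h+1}+2\varepsilon$. By Lemma 3, with probability at least $1-\delta/(2H)$,
$$e_h^2\le(1+1/H)x_h^2+CH^3\ell/n\le(1+1/H)^2e_{h+1}^2+16H\varepsilon^2+CH^3\ell/n .$$
Unrolling shows that $e_h$ and $x_h$ are at most $C\big(H\varepsilon+H^2\sqrt{\ell/n}\big)$.

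For $f\in F_h$, the variable $(f-y)^2-(m_h-y)^2$ is bounded by $CH^2$. Its mean is $\|f-m_h\|^2_{\mu_h}$, and its variance is at most $CH^2$ times its mean. By Bernstein's inequality and a union bound, with probability at least $1-\delta/(2H)$,
$$\|\hat f_h-m_h\|_{\mu_h}^2\le3x_h^2+CH^2\ell/n .$$
The definition of $D$ now gives $\|\hat f_h-\tilde Q_h\|_\infty\le\Gamma$, provided the constant in $\Gamma$ is large enough. Therefore
$$\max_a\tilde Q_h-2\Gamma\le L_h\le\max_a\tilde Q_h .$$

The upper bound shows that $\tilde V_h$ is the value of a mixture of $b$ and a greedy action, so the construction continues. The lower bound gives $V_1^*-\tilde V_1\le2H\Gamma$. Lastly, $\tilde Q_h(s,\hat\pi)\ge\tilde V_h(s)-2\Gamma$, so $\tilde V_1-V_1^{\hat\pi}\le2H\Gamma$. ∎

**Lemma 3 (Anchor for a general class).** *Let $(s_i,a_i,y_i)_{i\le n}$ be i.i.d., with $(s_i,a_i)\sim\mu$, $y_i\in[0,2H]$ and regression function $m$. Let $F$ contain at most $N$ functions bounded by $2H$ in absolute value. From the sample one can compute a policy $b$ and a function $v$ such that, for each fixed $f\in F$, with probability at least $1-\delta$,*
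$$\|v-f(\cdot,b)\|_\mu^2\le(1+1/H)\|m-f\|_\mu^2+CH^3\log(N/\delta)/n .$$

*Proof.* We use the multiplicative update of Cesa-Bianchi et al. (2007). Give every $f\in F$ initial weight $1$. Before round $i$, let $\bar f_i(s,a)$ and $\sigma_i^2(s,a)$ be the mean and variance of $f(s,a)$ under the normalized weights. Let $b_i(s)$ be an action minimizing $\sigma_i^2(s,\cdot)$. Define
$$X_i(f)=(f-\bar f_i)^2\big(s_i,b_i(s_i)\big)+\big(y_i-\bar f_i(s_i,a_i)\big)^2-\big(y_i-f(s_i,a_i)\big)^2 .$$
Multiply the weight of $f$ by $1+\eta X_i(f)$, where $\eta=1/(2048H^3)$. Note that $|X_i(f)|\le32H^2$.

The weighted average of $X_i$ is $\sigma_i^2(s_i,b_i(s_i))-\sigma_i^2(s_i,a_i)\le0$. The total weight therefore never increases, and $\prod_i(1+\eta X_i(f))\le N$ for every $f$.

Fix $f$, and let $\mathbb E_i$ denote expectation given the earlier rounds. Since $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$, the process
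$$\prod_{i\le t}\frac{\exp\big(\eta\,\mathbb E_iX_i-2\eta^2\,\mathbb E_iX_i^2\big)}{1+\eta X_i}$$
is a nonnegative supermartingale. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_i\big(\mathbb E_iX_i-2\eta\,\mathbb E_iX_i^2\big)\le\eta^{-1}\log(N/\delta).$$

Put $x=\|m-f\|_\mu^2$ and
$$z_i=\|(f-\bar f_i)(\cdot,b_i)\|_\mu^2+\|m-\bar f_i\|_\mu^2 .$$
Then $\mathbb E_iX_i=z_i-x$. Factoring the difference of squares gives
$$X_i^2\le32H^2(f-\bar f_i)^2(s_i,b_i(s_i))+128H^2(f-\bar f_i)^2(s_i,a_i),$$
so $\mathbb E_iX_i^2\le256H^2(z_i+x)$. Consequently
$$\Big(1-\frac1{4H}\Big)\frac1n\sum_iz_i\le\Big(1+\frac1{4H}\Big)x+\frac{2048H^3\log(N/\delta)}n .$$
Let $b(\cdot\mid s)$ be the uniform mixture of the actions $b_i(s)$, and let $v(s)=\frac1n\sum_i\bar f_i(s,b_i(s))$. Jensen's inequality gives $\|v-f(\cdot,b)\|_\mu^2\le\frac1n\sum_iz_i$, which proves the lemma. ∎
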